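# Bin-packing with Sigmoid Utilities: Approximation Thresholds via Monotone Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who maximizes a sum of sigmoid utilities within a fixed shift may leave some tasks unattended. The bin-packing problem with sigmoid utilities asks for the fewest such operators among whom the tasks can be divided so that every task is attended. Only an instance-dependent guarantee was known. We give a polynomial-time $(3+\epsilon)$-approximation for every fixed $\epsilon>0$, and show that no factor below $5/2$ is possible unless P = NP. The threshold is exactly $5/2$ when the demand curves of the tasks are ordered, and also when the optimal number of operators is bounded. It is exactly $2$ when the algorithm may lengthen the shifts by a fixed factor strictly between one and two. For sums of two sigmoid functions, no sublinear factor is possible. Our running times assume piecewise-linear utilities or, more generally, a rational table of demands. The same method gives a $(3/2+\epsilon)$-approximation for bin-packing with fragile objects, which matches the known lower bound.

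*Keywords:* sigmoid utility, bin-packing problem, approximation threshold, resource augmentation, fragile objects, human attention allocation

## 1. Introduction

A supervisor who distributes camera feeds among human operators decides who watches which feed, but each operator decides how to spend the shift. The accuracy of a human decision is well modeled by a sigmoid function of the time spent on it [2, 3], so a brief look at a feed is nearly worthless. An operator who works optimally may therefore ignore some feeds altogether. If every feed must be examined, then the supervisor has to anticipate this behavior when choosing the size of the team.

In this paper we study how well the smallest such team can be approximated. Srivastava and Bullo [1] pose this question as the bin-packing problem (BPP) with sigmoid utilities. They obtain constant factors for the knapsack problem and the generalized assignment problem with sigmoid utilities. For the BPP they prove NP-hardness and analyze a next-fit algorithm whose factor depends on the utilities. The BPP differs from the other two problems in that the feasibility of a bin is defined by the maximizer of a non-convex program.

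Allocation by a single decision maker is well understood. Ginsberg [4] treats identical sigmoid utilities, and Ağralı and Geunes [5] prove that the general case is NP-hard. Udell and Boyd [6] bound the duality gap of separable non-convex programs. The grouping of tasks for agents who allocate their own effort is studied in economics by Holmström and Milgrom [7].

The closest packing problem is bin-packing with fragile objects, in which the weight of a bin may not exceed the fragility of any object in it. Bansal et al. [8] give a $2$-approximation and an asymptotic lower bound of $3/2$. We know of no better factor; Clautiaux et al. [9] develop lower bounds and heuristics. For sizes that depend arbitrarily on the bin, Khuller et al. [10] obtain a logarithmic factor with enlarged capacities.

This work makes four contributions. First, we characterize, up to one task, the sets of tasks that an optimal operator attends in full. This reduces the BPP to a *monotone packing problem*, in which the size of an item shrinks as the position of its bin increases.

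Second, we develop an approximation scheme for monotone packing with slightly enlarged bins, and a $(3/2+\epsilon)$-approximation with exact capacities when the sizes are ordered. The latter closes the gap for fragile objects.

Third, we prove lower bounds for the BPP. They also show that the sigmoid shape is essential for a constant factor.

Fourth, we combine these results into the following classification. Here $N$ is the number of tasks, $T$ is the shift length, and every factor is relative to the optimal number $K^*$ of operators with shifts of length $T$. The computational model is given in Remark 1.

| Setting | Achieved in polynomial time | Impossible unless P = NP |
|---|---|---|
| arbitrary sigmoid utilities | $3+\epsilon$ | below $5/2$ |
| ordered demands | $5/2+\epsilon$ | below $5/2$ |
| $K^*$ at most a fixed constant $\ge2$ | $5/2$ | below $5/2$ |
| shifts $\beta T$, fixed $1<\beta<2$ | $2+\epsilon$ | below $2$ |
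| sums of two sigmoid functions | $N$ (trivial) | $N/3$ |

The gap in the first row remains open.

Section 2 relates sigmoid utilities to demands. Section 3 treats monotone packing, and Section 4 treats the BPP. Section 5 concludes. The proof of the main packing theorem is in the Appendix.

## 2. Sigmoid Functions and Served Sets

In this section we define the demand of a task, and use it to describe the sets that an operator attends in full.

### 2.1. Sigmoid functions

Fix $T>0$ and $\beta\ge1$. The algorithm's operators work for time $\beta T$, and $\beta=1$ unless stated otherwise. Task $j\in\{1,\dots,N\}$ has a continuous non-decreasing utility $f_j:[0,\beta T]\to\mathbb R_{\ge0}$. The utility is *sigmoid*: for some $\tau_j\in(0,\beta T]$, it is convex on $[0,\tau_j]$ and concave on $[\tau_j,\beta T]$. Subtracting a constant does not change optimal allocations, so we take $f_j(0)=0$. We assume $f_j(T)>0$.

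An operator with task set $S$ and budget $b\le\beta T$ solves

$$
V_b(S)=\max\Big\{\sum_{j\in S}f_j(t_j)\ \Big|\ \sum_{j\in S}t_j\le b,\ t\ge0\Big\}. \tag{1}
$$

**Definition 1 (*Served set*).** The set $S$ is *served* with budget $b$ if every optimal solution of (1) is positive on $S$. Equivalently, $V_b(S)>V_b(S\setminus\{i\})$ for each $i\in S$.

In an optimal allocation for a served set, every task has positive utility, since otherwise its time could be withdrawn. Singletons are served with every budget $b\ge T$.

### 2.2. Demand under a linear penalty

The critical penalty rate [1] of task $j$ is $\psi_j=\max_{0<t\le\beta T}f_j(t)/t$. The maximum exists because $f_j(t)/t$ is non-decreasing on $(0,\tau_j]$. For $0<\rho\le\psi_j$, define the *demand* $d_j(\rho)$ as the largest maximizer of $f_j(t)-\rho t$ on $[0,\beta T]$.

**Lemma 1 (*Properties of the demand*).** *Let $0<\rho\le\psi_j$, $h(t)=f_j(t)-\rho t$, and $d=d_j(\rho)$. Then:*

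*(i) $d\ge\tau_j$, $h(d)\ge0$, and $h$ is strictly decreasing on $[d,\beta T]$;*

*(ii) if $0<x\le d$ and $h(x)\ge0$, then $h$ is non-decreasing on $[x,d]$;*

*(iii) $d_j(\rho)$ is non-increasing in $\rho$.*

*Proof.* If $0<x\le\tau_j$ and $h(x)\ge0=h(0)$, then convexity makes $h$ non-decreasing on $[x,\tau_j]$. Since $\rho\le\psi_j$, we have $d>0$ and $h(d)\ge0$. The first observation and the maximality of $d$ then give $d\ge\tau_j$. By concavity, $h$ is non-decreasing on $[\tau_j,d]$ and strictly decreasing afterwards. This proves (i) and (ii). For $\rho<\rho'$, adding the two optimality inequalities gives $(\rho'-\rho)(d_j(\rho)-d_j(\rho'))\ge0$, which proves (iii). □

**Definition 2 (*Ordered demands*).** The demands are *ordered* if there is a linear order $\preceq$ on the tasks such that $j\preceq k$ implies $d_j(\rho)\le d_k(\rho)$ for all $0<\rho\le\min\{\psi_j,\psi_k\}$.

For instance, the logistic utilities $1/(1+e^{-t+b_j})$ with $b_j>0$, used in [1, Example 3], have ordered demands. Indeed, $d_j(\rho)=\min\{T,b_j+\phi(\rho)\}$ for a function $\phi$ that does not depend on $j$.

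**Remark 1 (*Computational model*).** Our algorithms use only the order of the rates $\psi_j$ and the table of demands $d_j(\psi_p)$, $\psi_p\le\psi_j$. Running times refer to the case in which this order is known and the table is given in rational numbers. For piecewise-linear utilities with rational data, both are computed by inspecting the breakpoints. □

### 2.3. Served sets and demands

Write $\psi_S=\min_{j\in S}\psi_j$. The first statement below is essentially [1, Lemma 8]. The second is its converse up to one task.

**Theorem 2 (*Structure of served sets*).** *Let $S$ be a non-empty set of tasks.*

*(i) If $\sum_{j\in S}d_j(\rho)\le\beta T$ for some $0<\rho\le\psi_S$, then $S$ is served with budget $\beta T$.*

*(ii) If $S$ is served with budget $T$, then $\sum_{j\in S\setminus\{i\}}d_j(\psi_S)<T$ for some $i\in S$.*

*Proof.* For (i), write $d_j=d_j(\rho)$, and let $x$ be a feasible allocation with $x_i=0$. Put $u=\max\{0,\sum_jx_j+d_i-\beta T\}$. Then $u\le d_i$, and the hypothesis gives $u\le\sum_{j\ne i}(x_j-d_j)^+$. Withdraw a total of $u$ from the tasks with $x_j>d_j$, without taking any of them below $d_j$, and give $d_i$ to task $i$. The gain is $f_i(d_i)\ge\rho d_i>0$. The loss is zero if $u=0$, and is strictly less than $\rho u$ otherwise, by Lemma 1(i). Hence $x$ is not optimal.

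For (ii), let $x$ be optimal with budget $T$. Choose $i$ to minimize the average utility $f_j(x_j)/x_j$, and call the minimum $\rho$. Then $0<\rho\le\psi_S$, and $f_j(x_j)-\rho x_j\ge0$ for all $j\in S$. Suppose that $\sum_{j\ne i}d_j(\rho)\ge T$. Then

$$
\sum_{j\ne i}\big(d_j(\rho)-x_j\big)^+\ \ge\ T-\sum_{j\ne i}x_j\ \ge\ x_i .
$$

We can therefore distribute all of $x_i$ among the other tasks without raising any of them above its demand. By Lemma 1(ii), they gain at least $\rho x_i=f_i(x_i)$. The new allocation is optimal and ignores $i$, a contradiction. Thus $\sum_{j\ne i}d_j(\rho)<T$, and Lemma 1(iii) completes the proof. □

## 3. Monotone Packing Problem

In this section we study the packing problem that Theorem 2 suggests.

### 3.1. Monotone Packing: Problem Description

There are items $1,\dots,N$ and positions $1,\dots,N$. Any number of bins may be opened at each position. Item $j$ is *admissible* at each position $p\le j$, where it has size $s_{pj}$, and

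$$
s_{1j}\ge s_{2j}\ge\dots\ge s_{jj}>0,\qquad s_{jj}\le1 .
$$

A *packing* either rejects each item or puts it in a bin where it is admissible. The *load* of a bin is the total size of its items at its position. A packing is *feasible* if all loads are at most one. For $\mu\in[1/2,1]$, a packing with $m$ bins and $r$ rejected items has *cost* $m+\mu r$. Let $Z_\mu$ be the least cost of a feasible packing.

The sizes are *ordered* if there is a linear order $\preceq$ such that $j\preceq k$ implies $s_{pj}\le s_{pk}$ for all $p\le\min\{j,k\}$. When such an order exists, a topological sort of the strict inequalities finds one.

### 3.2. Monotone Packing: Approximation Algorithms

We begin with *sorted next-fit*. Scan the items in increasing order. If item $j$ does not fit in the current bin, open a new bin for it at position $j$. The resulting bins hold intervals of items, which we call *atoms*. Let $A$ be their number.

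**Lemma 3 (*Sorted next-fit*).** *If a feasible packing has $m$ bins and $r$ rejected items, then $A\le3m+2r$.*

*Proof.* If $m=0$, then $A\le N=r$. Otherwise, let atom $k$ start at $a_k$, and put $E_k=\{a_k,\dots,a_{k+1}\}$ for $k<A$. Each $E_k$ has load above one at position $a_k$, and each item lies in at most two of these sets.

At most $2r$ of the sets contain a rejected item. For at most $m$ of them, the packing has a bin positioned in $(a_k,a_{k+1}]$. The items of any other $E_k$ are packed at positions at most $a_k$, so their packed sizes sum to more than one. The total packed size is at most $m$, so there are fewer than $2m$ such sets. Hence $A-1\le2r+m+(2m-1)$. □

The next observation is the source of the factor $3/2$.

**Lemma 4 (*Loose items*).** *Consider $q$ bins and at most $L$ items, each admissible with size at most $1/L$ in at least two of these bins. These items fit in $\lfloor q/2\rfloor$ new bins.*

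*Proof.* Let the positions be $p_1\le\dots\le p_q$, and open new bins at $p_2,p_4,\dots$. Suppose that item $j$ has the stated property in bins $b<b'$. Let $e$ be the even number in $\{b,b+1\}$. Then $p_b\le p_e\le p_{b'}\le j$, so $j$ is admissible at $p_e$ with size at most $1/L$. □

**Proposition 5 (*Few bins*).** *Given $m\ge1$ and $r$ such that some feasible packing has at most $m$ bins and at most $r$ rejections, one can find a feasible packing with at most $\lfloor3m/2\rfloor$ bins and at most $r$ rejections by solving $N^{O(m^2+r)}$ linear programs.*

*Proof.* Enumerate the positions of the bins, the rejected items, and the items of size above $1/m$ in each bin. Assign the other items fractionally to bins in which their size is at most $1/m$, subject to the residual capacities. This linear program is feasible for the correct guess. It has one equation per item and at most $m$ capacity constraints, so a vertex splits at most $m$ items, as in [11]. Apply Lemma 4 to the split items. □

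When the number of bins is unbounded, we divide the atoms into *blocks* of constant length, the blocks into *windows*, and the windows into *zones*. At a suitable scale, almost all packed size lies either in the block of its item or in an earlier zone. The choices within a block can be enumerated. Different blocks interact through a constant number of constraints per window, so a vertex of the resulting linear program mixes several choices in very few blocks.

**Algorithm 1:** *Monotone Packing: Approximation Algorithm*

1. Compute the atoms. If their number is bounded in terms of $\epsilon$, finish by enumeration.
2. For each of $O(1/\epsilon)$ scales, form the blocks, windows and zones, and perform steps 3–5.
3. Solve a linear program that selects a mixture of plans for each block.
4. Pass to a vertex, and pack each block that remains mixed into its atoms.
5. Open reserve bins, route the items sent to earlier zones, and round the assignment.
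6. Return the best packing found.

**Theorem 6 (*Monotone packing*).** *For every fixed $\epsilon>0$, the following can be computed in polynomial time:*

*(i) for any rational $\mu\in[1/2,1]$, a packing with loads at most $1+\epsilon$ and cost at most $(1+\epsilon)Z_\mu$;*

*(ii) if the sizes are ordered, a feasible packing in which the number of bins plus the number of rejected items is at most $(3/2+\epsilon)Z_{2/3}$.*

*Proof.* The two versions of Algorithm 1 are specified and analyzed in the Appendix. □

**Corollary 7 (*Fragile objects*).** *For every fixed $\epsilon>0$, bin-packing with fragile objects has a polynomial-time $(3/2+\epsilon)$-approximation.*

*Proof.* Let object $j$ have weight $w_j$ and fragility $\varphi_j\ge w_j$, with $\varphi_1\le\dots\le\varphi_N$. The sizes $s_{pj}=w_j/\varphi_p$ are non-increasing in $p$ and are ordered by weight. A set of objects is a valid bin exactly when it has load at most one at some admissible position. Thus $Z_{2/3}$ is at most the optimal number of bins. Apply Theorem 6(ii), and give each rejected object its own bin. □

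## 4. Bin-packing Problem with Sigmoid Utilities

In this section we prove the lower bounds for the BPP and then derive the algorithms.

### 4.1. BPP with Sigmoid Utilities: Problem Description

The BPP with sigmoid utilities asks for a partition of the tasks into the fewest sets that are served with budget $T$. We denote this number by $K^*$. The problem has the following property, which carries lower bounds from small optima to large ones.

**Lemma 8 (*Independent copies*).** *Let all utilities of an instance have slopes at most $\Lambda$. Take $k$ copies of the instance, and add $2c\Lambda t$ to each utility in copy $c\in\{1,\dots,k\}$. For any budget $b\in[T,\beta T]$, a set is served if and only if it lies within one copy and is served in the original instance.*

*Proof.* Moving time from a task in a lower copy to a task in a higher copy strictly increases the utility. Hence no served set meets two copies. Within copy $c$, the value $V_b(S)$ of every non-empty set increases by $2c\Lambda b$, because an optimal allocation may be assumed to exhaust the budget. The condition of Definition 1 is therefore unchanged for $|S|\ge2$. Singletons are served in both instances. □

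**Example 1 (*Performance of unsorted next-fit*).** Take $N/2$ tasks with utility $\min\{t,1\}$, let $T=N/2$, and form two independent copies. Then $K^*=2$. If the two copies alternate in the input, then the next-fit algorithm of [1], with (1) solved exactly, uses $N$ operators. □

**Theorem 9 (*Hardness of the BPP with sigmoid utilities*).** *Fix an integer $k\ge1$. Unless P = NP, no polynomial-time algorithm does any of the following, even for piecewise-linear utilities:*

*(i) distinguishes $K^*\le2k$ from $K^*\ge5k$, for sigmoid utilities with ordered demands;*

*(ii) for fixed $\beta\in[1,2)$ and sigmoid utilities, distinguishes $K^*\le k$ from the case in which $2k$ operators are needed even if each may be given any budget in $[T,\beta T]$;*

*(iii) approximates $K^*$ within a factor $N/3$, when each utility is a sum of at most two sigmoid functions.*

*Proof.* We reduce from the NP-complete Partition problem [12]. Given positive integers $a_1,\dots,a_n\le B$ with sum $2B$, it asks whether some subset has sum $B$. By Lemma 8, it suffices to treat $k=1$ and to check that the copies in (i) have ordered demands.

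Put $\eta=1/(8(n+2))$. Let $R_{a,h}$ be the sigmoid function that is zero up to $a-\eta$, rises linearly to $h$ at $a$, and is constant afterwards. Each construction has an *ordinary* task of *length* $a_j$ with utility $R_{a_j,a_j}$, for each $j$. The remaining tasks are called *spoilers*.

*Statement (i).* Let $T=B+\frac12$, and add two spoilers with the convex utility

$$
g(t)=\frac{t}{8T}+R_{T,\,B-1/2}(t).
$$

Suppose that a partition exists, and give each of two operators one half and one spoiler. Completing the ordinary tasks and spending the remaining time on the spoiler yields more than $B$. Now consider an allocation that ignores some task.

- If it ignores the spoiler, then its value is at most $B$.
- If the spoiler receives more than $T-\eta$, then no ordinary task has positive utility, and the value is at most $B-\frac12+\frac18$.
- Otherwise it ignores an ordinary task, and its value is at most $B-1+\frac18$.

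Both sets are therefore served, and $K^*\le2$.

Suppose that no partition exists. In a served set each ordinary task receives more than $a_j-\eta$, so the ordinary tasks have total length less than $T+n\eta<B+1$. This total is not $B$, so it is at most $B-1$. Hence at least three operators hold ordinary tasks.

If a served set contained an ordinary task and a spoiler, then no spoiler would receive more than $T-\eta$. The optimal value would be at most $B-1+\frac18<g(T)$, which is impossible. The two spoilers alone do not form a served set, because convexity makes it optimal to give all the time to one of them. Thus $K^*\ge5$.

It remains to check the order. In copy $c$, every task has demand $T$ at rates up to $2c\Lambda$, and $2c\Lambda$ exceeds all critical rates of the lower copies. At higher rates, an ordinary task of copy $c$ has demand $a_j$ and a spoiler has demand $T$. So we may order the tasks by copy, and within a copy list the ordinary tasks by length, followed by the spoilers.

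*Statement (ii).* Add an ordinary task of length $M=\lceil3B/(2-\beta)\rceil$. Put $\Sigma=M+2B$, $T=\Sigma+\frac12$, and $u=M+B$. Add one spoiler with the sigmoid utility $t/(8T)+R_{u,\,u+1/2}(t)$. The choice of $M$ gives $(\beta-1)T+1\le u$.

Suppose that no partition exists, and let the budget be $T$. Completing all ordinary tasks and giving the rest to the spoiler yields more than $\Sigma$. If the spoiler receives at most $u-\eta$, then an allocation that ignores a task yields at most $\Sigma$. If the spoiler receives more, then the ordinary tasks with positive utility have total length less than $T-u+(n+2)\eta<B+1$. Since $M>B$ and there is no partition, this total is at most $B-1$. The value is then at most $B-1+u+\frac12+\frac18<\Sigma$. Hence the whole set is served, and $K^*=1$.

Suppose that a partition exists. One half together with the spoiler yields at least $\Sigma+\frac12$. With any budget $b\le\beta T$, an allocation that gives positive utility to all ordinary tasks leaves less than $(\beta-1)T+\frac58\le u-\eta$ for the spoiler. Its value is at most $\Sigma+\frac14$. So the whole set is not served with any budget in $[T,\beta T]$.

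*Statement (iii).* Let $T=B+\frac12$, and add $2n$ spoilers with utility $R_{2\eta,\,1/(16n)}+R_{T,\,B-1/2}$. Then $N=3n$.

If a partition exists, then one half together with all spoilers achieves $B+\frac18$, because $4n\eta\le\frac12$. An allocation that gives a spoiler more than $T-\eta$ yields at most $B-\frac12+\frac18$. Any other allocation that ignores a task yields less than $B+\frac18$. So this set is served, as is the other half, and $K^*\le2$.

If no partition exists, consider a served set with a spoiler and some other task. Every task receives more than $\eta$, so no spoiler receives more than $T-\eta$. As in (i), the value is at most $B-1+\frac18$, which is less than one spoiler yields alone. Hence every spoiler needs its own operator, and $K^*>2n=2\cdot N/3$. □

**Remark 2 (*Testing a single bin*).** The proof of (ii) shows that deciding whether a given set is served is coNP-hard. The algorithms below avoid this test: each set that they output is a singleton or satisfies the condition of Theorem 2(i). □

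### 4.2. BPP with Sigmoid Utilities: Approximation Algorithms

Number the tasks so that $\psi_1\le\dots\le\psi_N$, and define

$$
s_{pj}=d_j(\psi_p)/T,\qquad p\le j. \tag{2}
$$

These sizes are non-increasing in $p$ by Lemma 1(iii). They are ordered if the demands are ordered.

**Theorem 10 (*BPP with sigmoid utilities*).** *Fix $\epsilon>0$. In the model of Remark 1, the tasks can be partitioned into served sets using:*

*(i) at most $5K^*$ operators, by sorted next-fit;*

*(ii) at most $(3+\epsilon)K^*$ operators, in polynomial time;*

*(iii) at most $(5/2+\epsilon)K^*$ operators, in polynomial time, if the demands are ordered;*

*(iv) at most $\lfloor5K^*/2\rfloor$ operators, by solving $N^{O((K^*)^2)}$ linear programs;*

*(v) at most $(2+\epsilon)K^*$ operators with budget $\beta T$, in polynomial time, for every fixed $\beta>1$.*

*Proof.* From each set $S$ of an optimal partition, reject the task given by Theorem 2(ii). Put the other tasks of $S$ in a bin at position $\min S$. This is a feasible packing for (2) with at most $K^*$ bins and $K^*$ rejections. Therefore

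$$
Z_\mu\le(1+\mu)K^*. \tag{3}
$$

Conversely, a bin with load at most $\beta$ is served with budget $\beta T$, by Theorem 2(i). Each rejected task is served by an operator of its own.

Statement (i) now follows from Lemma 3, and (iii) follows from Theorem 6(ii) and (3). For (iv), run Proposition 5 with $m=r=1,2,\dots$ until it succeeds.

For (ii), apply Theorem 6(i) with $\mu=\frac12$ and accuracy $\epsilon'=\min\{\epsilon/3,1/2\}$. Let the output have $m$ bins and $r$ rejections. Since $\beta=1$, all sizes are at most one. From each overloaded bin, remove items in non-increasing order of size until the removed size reaches $\epsilon'$. The removed set is a single item or has load below $2\epsilon'$, so both parts have load at most one. The number of operators is at most $2m+r\le2(1+\epsilon')Z_{1/2}\le(3+\epsilon)K^*$.

For (v), some tasks may have $s_{jj}>1$. They are among the rejected tasks of the packing above. If there are $r_0$ of them, give each its own operator. The remaining instance has $Z_1\le2K^*-r_0$, because every bin may be moved to the position of its first item. Apply Theorem 6(i) with $\mu=1$ and accuracy $\min\{\epsilon/2,\beta-1\}$. □

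By Theorem 9, and unless P = NP, the constant in (iii) is optimal, the bound in (iv) is optimal for every even $K^*$, and the constant in (v) is optimal for $1<\beta<2$. Since $k$ is arbitrary in Theorem 9, allowing an additive constant does not change the thresholds in (iii) and (v).

## 5. Conclusions and Future Directions

We showed that every set of tasks that an optimal operator attends in full obeys a single capacity constraint once one task is removed. This led to constant-factor algorithms for the BPP with sigmoid utilities. It also gave exact approximation thresholds for ordered demands, for bounded teams, and for shifts lengthened by a factor below two.

For arbitrary sigmoid utilities, unbounded teams and exact shifts, we have only located the threshold between $5/2$ and $3$. Our proof of the factor $5/2+\epsilon$ uses ordered demands in one step, namely the grouping of large items that are packed in earlier zones. A second question concerns efficiency. The exponent in the running time of Algorithm 1 is $(1/\epsilon)^{O(1/\epsilon)}$, so sorted next-fit is the only one of our algorithms suited to large instances.

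## Appendix

The proof of Theorem 6 uses several known tools: the rounding of Shmoys and Tardos [13], rounding of sizes to a grid [14], the Shapley–Folkman counting argument (see [6]), and linear grouping [15] applied to a fractional solution, as in [16]. Choosing a scale by averaging is also standard.

### A-1. Preliminaries

**Lemma 11 (*Rounding* [13]).** *Suppose that each item spreads a unit mass over some containers and rejection. Let item $j$ have mass $x_{vj}$ and size $\sigma_{vj}$ in container $v$. In polynomial time, each item can be given one of its options of positive mass so that:*

*(i) the number of rejected items is at most the rejected mass;*

*(ii) container $v$ receives at most $\lceil\sum_jx_{vj}\rceil$ items;*

*(iii) after at most one item is deleted from $v$, the total size in $v$ is at most $\sum_j\sigma_{vj}x_{vj}$.*

*Proof.* In each container, list the items by non-increasing size, and cut their mass into consecutive unit pieces, the last possibly lighter. Give each item a private rejection node of cost one. The masses form a fractional bipartite matching that covers the items. Hence an integral matching on the same edges covers the items at no greater cost. The item matched to any piece but the first is no larger than the average size in the preceding piece. Summing over the pieces gives (iii). □

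Write $Z=Z_\mu$. The atoms form a feasible packing, so Lemma 3 gives $Z\le A\le4Z$. Let $\delta\le1/2$ be the reciprocal of an integer, chosen as a sufficiently small multiple of $\epsilon$. All constants hidden by $O(\cdot)$ are absolute. Put $Q=\delta^{-7}$. We assume that $A\ge Q^{2/\delta+1}$, and treat smaller $A$ at the end of each proof.

Cut the sequence of atoms into runs of $Q^h$ atoms, the last possibly shorter. Call these the *level-$h$ intervals*, and view each as a set of both items and positions. The levels are nested. For $h\le2/\delta+1$, there are at most $2A/Q^h\le8Z/Q^h$ intervals of level $h$.

Given an odd $\ell<2/\delta$, the *blocks*, *windows* and *zones* are the intervals of levels $\ell$, $\ell+1$ and $\ell+2$. Put $L=\delta^{-2}Q^\ell$, and let $e(W)$ be the last position of window $W$. A packed item is *local* if its bin lies in its own block, and *remote* if its bin lies in an earlier zone.

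We use the standard fact that items of size at most one at a common position, with total size $\sigma$, fit in at most $1+2\sigma$ bins there.

**Lemma 12 (*A structured packing*).** *For some odd $\ell<2/\delta$, there is a feasible packing of cost $(1+O(\delta))Z$ such that:*

*(i) every packed item is local or remote;*

*(ii) apart from at most $L$ bins per block, every bin is auxiliary, that is, it lies at the last position of a window and holds only remote items;*

*(iii) each block contains at most $L$ rejected items, and at most $L$ remote items whose packed size exceeds $\delta$.*

*Proof.* Start with an optimal packing, with $m$ bins and $r$ rejections. Since the levels are nested, a packed item is neither local nor remote for at most one odd $\ell$. There are $1/\delta$ choices of $\ell$, so for one of them such items have total packed size at most $\delta m$. Repack each of them at the first position of its own block, where its size is no larger. This adds at most $2\delta m$ bins, plus one per block. Now (i) holds, and there are $m_1\le m+O(\delta)Z$ bins.

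Call a block *heavy* if it violates (iii) or if more than $L$ bins are positioned in it. There are at most $(m_1+r+m_1/\delta)/L=O(Z/(\delta L))$ heavy blocks. Repack all items of each heavy block into its atoms. This adds at most $Q^\ell=\delta^2L$ bins per heavy block, hence $O(\delta)Z$ in total.

The old bins of a heavy block now hold only remote items. Move them to the last position of their window. Their items remain admissible and no size increases, so all three properties hold. □

The algorithms try every $\ell$. We analyze the value given by Lemma 12.

### A-2. Proof of Theorem 6(i)

*Step 1: resources.* Define $C=\delta^{-2}+1$ resources, indexed by $c=0,1,\dots,\delta^{-2}$. Resource $0$ is *volume*, and a unit of resource $c\ge1$ is a *slot* of width $c\delta^2$. At position $p\le j$, item $j$ may use volume $s_{pj}$ if $s_{pj}\le\delta$. It may use one unit of resource $c\ge1$ if $s_{pj}\le c\delta^2$. The monotonicity of the sizes gives the following property.

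> (M) If $j$ may use a resource at position $p$, then it may use that resource at every position in $[p,j]$, and it consumes no more there.

A *pattern* is a vector $u$ of supplies, with non-negative integers $u_c$ for $c\ge1$ and

$$
u_0=1+\delta-\delta^2\sum_{c\ge1}c\,u_c\ge0 .
$$

The number of patterns depends only on $\delta$. Every bin of load at most one has a pattern that accommodates its items. Indeed, fewer than $1/\delta$ of them are larger than $\delta$, and each of these has a slot that wastes less than $\delta^2$.

*Step 2: the linear program.* A *frame* for block $I$ is a multiset of at most $L$ bins, each with a position in $I$ and a pattern. A *plan* consists of a frame and a distribution of the unit mass of each item of $I$ over three kinds of options:

- a resource that it may use in a bin of the frame, subject to the supplies;
- a *request* for a resource at a window $W$ of an earlier zone, with eligibility and consumption evaluated at $e(W)$;
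- rejection.

The cost of a plan is its number of bins plus $\mu$ times its rejected mass.

The program chooses a convex combination of plans for each block. It also chooses a number $y_{Wu}\ge0$ of auxiliary bins with pattern $u$ at $e(W)$, at unit cost each. It minimizes the total cost subject to the following constraint, for every window $W$ and resource $c$:

$$
\text{requests for }c\text{ at }W\ \le\ \text{unused supply of }c\text{ in the frames within }W+\sum_uu_c\,y_{Wu}. \tag{A.1}
$$

Requests and supplies are weighted by the weights of their plans.

Each block has polynomially many frames. The plans with a given frame form a polytope on which all these quantities are affine, so one plan per frame suffices. Multiplying the masses of that plan by its weight yields a linear program of polynomial size.

The packing of Lemma 12 gives a feasible solution. Its non-auxiliary bins form the frames, and each remote item requests the resource that it uses, at the window of its bin. Property (M) gives (A.1). Hence the optimal value is at most $(1+O(\delta))Z$.

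*Step 3: passing to a vertex.* Freeze the plans of an optimal solution. Optimize again over their weights and $y$ alone, and take a basic optimal solution. Besides non-negativity, this program has one equation per block and

$$
R=O\big(\delta^{-2}Z/Q^{\ell+1}\big)
$$

constraints (A.1). Every block has at least one positive weight. Call a block *mixed* if it has more than one. Then the number of mixed blocks plus the number of positive variables $y_{Wu}$ is at most $R$.

*Step 4: opening bins.* A *reserve of order $h$* contains, for each resource $c$, $h$ bins whose pattern maximizes $u_c$. It has $Ch$ bins, and supplies at least as much of each resource as any $h$ bins do. Open the following bins:

- the frames of the unmixed blocks;
- $\lceil y_{Wu}\rceil$ bins with pattern $u$ at $e(W)$;
- for each mixed block, its atoms, which hold all its items, and a reserve of order $L$ at the last position of its window;
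- for each zone, a reserve of order $QL$ at its last position.

The cost exceeds the value of the program by at most

$$
R\,(Q^\ell+CL)+CQL\cdot\frac{8Z}{Q^{\ell+2}}=O(\delta^{-6}Z/Q)=O(\delta)Z .
$$

*Step 5: routing the requests.* Fix a resource and a zone with windows $W_1,\dots,W_g$, in order. For this resource, define:

- $D_i$, the amount requested at $W_i$ by unmixed blocks;
- $F_i$, the unused supply in the frames of the unmixed blocks within $W_i$;
- $Y_i$, the supply of the auxiliary bins and the mixed-block reserves at $e(W_i)$;
- $H$, the supply of the reserve of the zone.

The reserve of a mixed block replaces its weighted supply, so (A.1) gives $D_i\le F_i+Y_i$. A window has at most $QL$ frame bins, so $F_i\le H$. Hence, for every $i$,

$$
\sum_{h\ge i}D_h\ \le\ H+\sum_{h\ge i}Y_h+\sum_{h>i}F_h. \tag{A.2}
$$

All supply on the right lies in this zone, at positions at least $e(W_i)$. An item with a request at $W_i$ belongs to a later zone, so by (M) it may use any of this supply. Serve the windows in the order $W_g,\dots,W_1$, splitting masses when necessary. By (A.2), the supply never runs out.

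*Step 6: rounding.* Apply Lemma 11, with one container for each pair of a bin and a resource. The cost does not increase. A bin with pattern $u$ receives at most $u_c$ items for each $c\ge1$, and volume at most $u_0+\delta$. Its load is therefore at most $1+2\delta$. The total cost is $(1+O(\delta))Z$.

If $A<Q^{2/\delta+1}$, then an optimal packing has at most $A$ bins. Enumerate all multisets of at most $A$ bins with positions and patterns. For each, minimize the rejected mass by linear programming, and apply Step 6. The best result has cost at most $Z$. □

### A-3. Proof of Theorem 6(ii)

Let $\mu=2/3$. We modify the preceding proof so that no size is rounded.

*Step 1: exact frames.* A bin at position $p$ may contain a *slot of type $k$*, where $k$ is an item of a later zone. This slot has width $s_{pk}$, so it can hold any admissible item $j\preceq k$. A frame for block $I$ now specifies:

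- at most $L$ bins positioned in $I$, each with at most $L$ *fixed* items of $I$ and at most $1/\delta$ slots, whose sizes and widths sum to at most one;
- at most $L$ rejected items of $I$;
- at most $L$ items of $I$, each of which requests a slot in a specified window of an earlier zone.

No item has two of these roles. The remaining capacity of a bin is its volume supply. Auxiliary bins are described in the same way, without fixed items. There are polynomially many frames and kinds of auxiliary bins.

The other items of $I$ are *fluid*. A plan distributes each fluid item over two kinds of options:

- frame bins in which it is admissible with size at most $1/L$, subject to the volume supplies;
- volume requests at windows $W$ of earlier zones such that its size at $e(W)$ is at most $\delta$.

*Step 2: the linear program.* Let $q_{Wk}\le1$ be the total weight of the plans in which item $k$ requests a slot in $W$. Let $z_{Wk}$ be the weighted number of slots of type $k$ in the frame bins and auxiliary bins within $W$. We impose (A.1) for volume, and $q_{Wk}\le z_{Wk}$ for all $W$ and $k$.

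Lemma 12 again gives a feasible solution of cost $(1+O(\delta))Z$. Local items larger than $1/L$ are fixed, remote items larger than $\delta$ occupy slots of their own type, and the other packed items are fluid. Solve the program and freeze its plans.

*Step 3: grouping.* For a window $W$, put $M_W=\sum_kq_{Wk}$ and $\gamma_W=\delta^2M_W+1$. List the items of later zones in decreasing order of $\preceq$. Cut the list into groups $G_1,G_2,\dots$, closing a group as soon as its total $q$-weight reaches $\gamma_W$. There are at most $\delta^{-2}+1$ groups. Each has weight below $\gamma_W+1$, and each but the last has weight at least $\gamma_W$. The solution therefore satisfies

$$
\sum_{k\in G_i}q_{Wk}\ \le\ 1+\sum_{k\in G_{i-1}}z_{Wk},\qquad i\ge2. \tag{A.3}
$$

Fix the groups, and replace the constraints $q_{Wk}\le z_{Wk}$ by (A.3). In every frozen plan, turn each slot request at $W$ by an item of $G_1$ into a rejection. A bin has at most $1/\delta$ slots, so $\sum_WM_W=O(Z/\delta)$. The cost thus increases by at most $\sum_W(\gamma_W+1)=O(\delta)Z$.

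*Step 4: opening bins and routing.* There are now $O(\delta^{-2})$ constraints per window. Carry out Steps 3–5 of Section A-2, with volume as the only routed resource. A reserve of order $h$ now consists of $h$ empty bins.

Next, in each window $W$, place the slot requests of unmixed blocks by items of $G_i$ into slots whose types lie in $G_{i-1}$, as long as such slots remain. These items fit because the sizes are ordered. By (A.3), the requests left over number at most one per group, plus the weighted number of slots of the mixed blocks. The latter is at most $L/\delta$ per mixed block. Reject these $O(RL/\delta)=O(\delta)Z$ items.

At this point there are $m'$ bins and $r'$ rejections, with $m'+\frac23r'\le(1+O(\delta))Z$. Only the fluid items are assigned fractionally, and all fractional loads are at most one.

*Step 5: exact rounding.* Place each fluid item whose mass lies in a single bin into that bin. Apply Lemma 11 to the other fluid items, with the bins as containers. Delete at most one of these items from each bin, so that all loads are at most one. Every deleted item had positive mass in at least two bins. We distinguish two cases.

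Suppose that one of those bins lies in an earlier zone. Then the item has size at most $\delta$ there, and hence also at the first position of its own block. Pack all such items at those first positions. This takes at most $2\delta m'$ bins, plus one per block, which is $O(\delta)Z$ in total.

Otherwise, all those bins belong to the frame of the item's own block, and the item has size at most $1/L$ in each of them. A block has at most $L$ such items, because they were deleted from distinct bins of its frame. By Lemma 4, they fit in at most half as many new bins as the frame has. Over all blocks, this adds at most $m'/2$ bins.

The packing is now feasible, and its number of bins plus rejections is at most

$$
\tfrac32m'+r'+O(\delta)Z\ \le\ \big(\tfrac32+O(\delta)\big)Z .
$$

If $A<Q^{2/\delta+1}$, then an optimal packing has $m\le A$ bins and $r\le2A$ rejections. Run Proposition 5 for all such pairs with $m\ge1$, and also consider rejecting every item. The best result has at most $\frac32m+r=\frac32Z$ bins plus rejections. □
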